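# How Many Awake Experts Does Online TV-Denoising Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aligator algorithm of Baby, Zhao and Wang (2021) forecasts a function of total variation $C$, queried in arbitrary order, with cumulative squared error $\tilde O(n^{1/3}C^{2/3})$. It wakes about $\log n$ sleeping experts per query. We determine what any reduction of this kind can achieve when each covariate wakes only $k$ experts, each with polylogarithmic memory. For every fixed $k$ and $1\le C\le n$, the optimal error is
$$n^{1/3}C^{2/3}\,(n/C)^{4/(9k-3)}$$
up to a factor $n^{o(1)}$. The lower bound allows arbitrary experts, arbitrary aggregation rules and secret hashing of covariates to experts. We show that $\Theta(\log n/\log\log n)$ awake experts are necessary and sufficient for the near minimax rate. Without secret hashing, every such forecaster is matched, up to logarithms and for all $C$ at once, by online averages on $k$ levels of the geometric cover. Finally, we give an algorithm outside this class that attains the near minimax rate adaptively in $O(n)$ total time.

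## 1 Introduction

A signal of bounded total variation (TV) can be flat in one place and change abruptly in another, so no single amount of smoothing suits it. For unit variation, linear estimators incur total squared error of order $n^{1/2}$, while the minimax rate is $n^{1/3}$ (Donoho et al., 1990; Donoho and Johnstone, 1998).

Baby et al. (2021) showed that the latter rate can be reached online, up to logarithms, by a reduction to sleeping experts. Their algorithm, Aligator, attaches a running average to every dyadic interval. A query wakes the intervals that contain it, and only these experts are read and updated. The resulting $O(n\log n)$ running time is therefore set by the number of awake experts. The reduction is also flexible, since the pool, the experts and the aggregation rule can all be replaced.

We ask how much this flexibility can save. Could better experts, or a pool not made of intervals, reach the same rate with a constant number of experts awake? For experts indexed by time, Lu and Hazan (2022) reduced $\log n$ to $\log\log n$ at a small cost in regret. We show that under the arbitrary query order for which Aligator was designed, only a factor $\log\log n$ can be saved, and we find the exact exponent of the error for every fixed number of awake experts.

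### 1.1 Problem Setup

We use the protocol of Baby et al. (2021), with unit noise level and unit bound on the signal. Logarithms are to base two, and $n=2^L$ with $L\ge4$. Let
$$\Theta(C)=\Big\{\theta\in[-1,1]^n:\ \sum_{i<n}|\theta_{i+1}-\theta_i|\le C\Big\}.$$

> 1. The learner announces a forecaster $\mathcal F$, which may be randomized.
> 2. The adversary fixes $\theta\in\Theta(C)$ and queries $i_1,\dots,i_n\in[n]$. Repetitions are allowed.
> 3. In round $t$ the learner sees $i_t$, predicts $\hat y_t$, and observes $y_t=\theta_{i_t}+\epsilon_t$. The $\epsilon_t$ are independent $N(0,1)$.

The risk is
$$R(\mathcal F,C)=\sup_{\theta\in\Theta(C),\ i_1,\dots,i_n}\ \mathbb E\sum_{t=1}^n(\hat y_t-\theta_{i_t})^2 .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise, and $\tilde O(\cdot)$ hides powers of $L$.

### 1.2 Notes on novelty and contributions

1. **The exact trade-off (Theorem 4).** For $C=1$, the optimal error with $k$ awake experts is $n^{(k+1)/(3k-1)+o(1)}$. The exponents are $1,\frac35,\frac12,\frac5{11},\dots$ and never reach $\frac13$.
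2. **A converse to the reduction (Theorem 6).** From any forecaster with non-random wake sets we extract $k$ levels of the geometric cover that do essentially as well for every $C$. This also gives the exact price of adapting to an unknown $C$.
3. **Linear time (Theorem 10).** A forecaster that occasionally updates experts that are asleep attains the near minimax rate in $O(1)$ amortized time per round. Thus the running time of Aligator can be improved to $O(n)$, but only by leaving the reduction.

### 1.3 Related Work

Baby and Wang (2019) treat the order $i_t=t$. Chatterjee and Goswami (2022) extend the approach of Aligator to grids and piecewise polynomials, using all dyadic rectangles as experts. Gokcesu and Gokcesu (2021) and Lu and Hazan (2022) use fewer experts over intervals of time. The latter also prove a limitation of the recursion in their analysis. We know of no earlier lower bound on the number of awake experts for TV-denoising that covers all pools and all update rules.

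The closest lower bounds concern non-adaptive data structures (Brody and Larsen, 2015). Boninger et al. (2017) and Natarajan Ramamoorthy and Rao (2018) prove bounds of order $\log n/\log\log n$ for non-adaptive predecessor search, the latter using sunflowers. We borrow from them the idea that the common part of many probe sets is an information bottleneck. Their bounds concern exact answers and do not imply ours: a forecaster may be badly wrong in $n^{1/3}$ rounds, and without noise three awake experts suffice (Remark 8).

We use several other existing ideas, and prove the versions we need:

- daisies, a relaxation of sunflowers (Gur and Lachish, 2021);
- cell sampling (Siegel, 2004; Panigrahy et al., 2010);
- spread families (Alweiss et al., 2021) and their second moment analysis (Mossel et al., 2022);
- greedy partitions into spread families (Göös et al., 2017; Kupavskii and Zakharov, 2024);
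- comparison of confidence intervals across scales (Goldenshluger and Nemirovski, 1997; Lepski et al., 1997).

## 2 Preliminaries

### 2.1 Levels of the Geometric Cover

For a power of two $m\le n$, *level $m$* is the partition of $[n]$ into $m$ consecutive *blocks* of equal length. Up to a shift, these levels form the geometric cover of Daniely et al. (2015).

**Definition 1.** A *$k$-ladder* is a sequence $\mathbf m=(m_1\le\dots\le m_k=n)$ of powers of two. For integers $K\ge0$ and reals $C\ge0$, put
$$N_{\mathbf m}(K)=m_1+\sum_{j<k}\frac{m_{j+1}}{m_j}\min\{m_j,K\},\qquad \Psi_{\mathbf m}(C)=\inf_{b>0}\Big\{nb^2+N_{\mathbf m}(\lfloor C/b\rfloor)\Big\}.$$
We also count the single level $\mathbf m=(1)$ as a $k$-ladder. We call it *trivial* and set $\Psi_{(1)}(C)=1+\min\{n,nC^2\}$.

### 2.2 Sleeping Experts with Bounded Memory

**Definition 2.** Let $k,S\ge1$ be integers. A *$(k,S)$-forecaster* has a random seed, a finite pool of experts that each hold $S$ bits, and for each $i\in[n]$ a *wake set* $A(i)$ of at most $k$ experts. The wake sets and initial states are functions of the seed.

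In round $t$, the prediction is an arbitrary function of the seed, the queries $i_1,\dots,i_t$ and the states of the experts in $A(i_t)$. These states are then overwritten by an arbitrary function of the same data and $y_t$. All other states are unchanged.

The forecaster is *public* if its wake sets do not depend on the seed.

Neither computation nor the size of the pool is limited. An expert may be woken by any set of covariates, and awake experts may exchange information freely. A global register is an expert that lies in every wake set.

In Aligator, an expert holds a count, a sum and a weight, and the weight update involves only awake experts. Stored to polylogarithmic precision, it is a public $(O(L),L^{O(1)})$-forecaster. So are its hedged and polynomial regression variants.

## 3 Main Results

### 3.1 Algorithm

The upper bounds come from keeping only some levels of the cover. We aggregate by projection instead of exponential weights, which makes finite precision easy to handle.

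Each observation is first rounded to a multiple of $1/n$ and clipped to $[-n,n]$. The *confidence interval* of $c\ge1$ such observations is centred at their mean and has radius $w(c)=4\sqrt{L/c}$. For $c=0$ it is $\mathbb R$.

> **Ladder$(\mathbf m)$.** Each block of each level in $\mathbf m$ stores the count and sum of its observations. In round $t$:
> 1. Set $v=0$.
> 2. For each block containing $i_t$, from coarsest to finest, project $v$ onto the block's confidence interval.
> 3. Predict the projection of $v$ onto $[-1,1]$.
> 4. Add the new observation to these blocks.

### 3.2 Performance Guarantees and Lower Bounds

**Proposition 3.** For every $k$-ladder $\mathbf m$, Ladder$(\mathbf m)$ is a public $(k,O(L))$-forecaster with risk $O(L^2)\,\Psi_{\mathbf m}(C)$ for all $C\ge0$.

For real $\kappa\ge1$, define
$$r_\kappa(C)=n^{1/3}C^{2/3}\,(n/C)^{4/(9\kappa-3)}.$$

**Theorem 4.** Let $1\le C\le n$.

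(a) Some public $(k,O(L))$-forecaster has risk $O(kL^2)\,r_k(C)$.

(b) Every public $(k,S)$-forecaster has risk $\Omega\big(r_k(C)/(k^3S^2)\big)$.

(c) For every $\varepsilon\in(0,1]$, every $(k,S)$-forecaster has risk at least $r_{(1+\varepsilon)k}(C)\big/(kSL)^{O(1/\varepsilon)}$.

For fixed $k$ and $S=n^{o(1)}$, letting $\varepsilon$ tend to zero slowly in (c) gives the lower bound $r_k(C)\,n^{-o(1)}$.

*Proof sketch.* The adversary puts independent signs on a number of intervals. It queries each chosen covariate repeatedly, and stops just before the new data reveal the sign. Each such run costs a constant unless the awake experts already know the sign. Rarely woken experts are still in their initial states, while frequently woken experts are responsible for more signs than they can store. For (c), a chain rule over scales shows that this happens at a random scale with probability $\Omega(1/L)$, so the adversary need not know the wake sets. Full proofs are in Appendix A. ∎

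**Corollary 5.** If $S=L^{O(1)}$ and a $(k,S)$-forecaster has risk $\tilde O(n^{1/3})$ at $C=1$, then $k=\Omega(\log n/\log\log n)$, with a constant depending on the hidden exponents. Conversely, some public $(\lceil L/\log L\rceil,O(L))$-forecaster has risk $\tilde O(1+n^{1/3}C^{2/3})$ for all $C$.

Part (b) of Theorem 4 follows from a stronger statement, which describes all achievable risk curves.

**Theorem 6.** For every public $(k,S)$-forecaster $\mathcal F$ there is a $k$-ladder $\mathbf m$ such that
$$\Psi_{\mathbf m}(C)\le O(k^3S^2)\,R(\mathcal F,C)\qquad\text{for all } C\ge0 .$$
Hence the risk of Ladder$(\mathbf m)$ is at most $O(k^3S^2L^2)$ times that of $\mathcal F$, simultaneously for all $C$.

*Proof sketch.* Small risk rules out large families of wake sets that are disjoint outside a small set of experts. This yields small hitting sets. We use them to sort the covariates into slots in $k$ stages, identifying one awake expert per stage. The numbers of slots give the ladder. ∎

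**Corollary 7 (price of adaptivity).** Let $k\ge2$ and
$$\Lambda(\mathcal F)=\sup_{0\le C\le n}\frac{R(\mathcal F,C)}{1+n^{1/3}C^{2/3}}.$$
Every public $(k,S)$-forecaster has $\Lambda(\mathcal F)=\Omega\big(n^{2/(3k-1)}/(k^3S^2)\big)$. Some $k$-ladder achieves $\Lambda=O(kL^2\,n^{2/(3k-1)})$.

**Remark 8.** Noise is essential. Without it, for $C=1$, use the levels nearest to $n^{1/3}$, $n^{2/3}$ and $n$. Predict the last rounded value seen in the finest visited block containing the query, or $0$ if there is none. The prediction $0$ is used $O(n^{1/3})$ times. Each non-singleton block is used at most once per child, hence $O(n^{1/3})$ times, and apart from rounding each use costs at most its squared oscillation. The total error is $O(n^{1/3})$. With noise, three awake experts give only $n^{1/2+o(1)}$.

**Remark 9.** Some restriction on the states is necessary, since one always awake expert with unlimited memory can simulate any algorithm. The lower bounds also use repeated queries, which the protocol of Baby et al. (2021) explicitly permits.

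## 4 Extensions

We now allow a round to update experts outside a fixed wake set. Let $\Delta$ be the least power of two with $\Delta\ge L^2$. The blocks of length at least $\Delta$ form a binary tree with $n/\Delta$ leaves.

> **Lazy Ladder.** Every index keeps the confidence interval of its own observations. Every tree node keeps a *published interval*, initially $\mathbb R$, and a *value*. Its value is the projection of its parent's value onto its published interval, where the root projects $0$.
> 1. **Predict.** Project the value of the leaf containing $i_t$ onto the interval of $i_t$, and then onto $[-1,1]$. Afterwards, record the observation at $i_t$ and at the leaf.
> 2. **Report.** If the leaf's count has become a power of two, add the count and sum of its unreported observations to the reported totals of the leaf and all its ancestors.
> 3. **Publish.** Whenever a node's reported count is positive and at least twice the count at its last publication (initially $0$), publish the confidence interval of its reported observations. Then recompute the values in its subtree.

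**Theorem 10.** Lazy Ladder uses $O(n)$ arithmetic operations and memory accesses in total. Without knowing $C$, it has risk $O\big(L^2+L^{8/3}n^{1/3}C^{2/3}\big)$ for every $C\ge0$.

## 5 Concluding Discussion

Among sleeping expert reductions with polylogarithmic memory per expert, Aligator wakes the optimal number of experts up to a factor $\log\log n$. Richer experts and pools may help on particular signals, but they cannot improve the worst-case exponent of online averages on dyadic blocks. Outside this class, linear total time is possible.

Two questions remain open. One is the trade-off when every covariate is queried only once. The other is whether the $n^{o(1)}$ loss for secret wake sets can be made polylogarithmic.

## A Proofs of Technical Results

Section A.1 proves the upper bounds. Section A.2 describes the instances used in all lower bounds. Section A.3 proves Theorem 6, Section A.4 proves Theorem 4, and Section A.5 derives the corollaries.

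### A.1 Upper bounds

**Proof of Proposition 3.** A count and a sum of rounded observations fit in $O(L)$ bits. Fix $\theta\in\Theta(C)$ and the queries.

At most $2n^2$ confidence intervals are ever formed, each from a set of rounds determined by the queries. The mean of $c$ noise variables exceeds $\sqrt{8\ln n/c}$ in absolute value with probability at most $2n^{-4}$. Rounding moves a mean by at most $1/n$, and some observation is clipped with probability at most $2ne^{-(n-1)^2/2}$. So, outside an event of probability $O(1/n)$, every interval contains a convex combination of the values of $\theta$ on its block. The total loss never exceeds $4n$, so the exceptional event contributes $O(1)$.

Let $\mathbf m$ be nontrivial and fix $b>0$. The *reference block* of an index is the coarsest block of the ladder that contains it and on which $\theta$ oscillates by at most $b$. It exists because the last level consists of singletons. Level $m_j$ has at most $\min\{m_j,\lfloor C/b\rfloor\}$ blocks of oscillation greater than $b$, and every reference block of the next level is a child of one of them. Hence there are at most $N_{\mathbf m}(\lfloor C/b\rfloor)$ reference blocks.

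Suppose the reference block of $i_t$ has $c\ge1$ earlier observations. After projection onto its interval, $|v-\theta_{i_t}|\le b+2w(c)$. Each later interval, including $[-1,1]$, contains a point $z$ with $|z-\theta_{i_t}|\le b$. The projection of $v$ lies between $v$ and $z$, so the bound persists.

We square this bound, sum over the visits to each reference block, and charge $4$ for each first visit. Since $\sum_{c\le n}w(c)^2=O(L^2)$,
$$R(\text{Ladder}(\mathbf m),C)\le 2nb^2+O(L^2)\,N_{\mathbf m}(\lfloor C/b\rfloor).\tag{1}$$
For the trivial ladder, the same argument with $b=C$ gives $2nC^2+O(L^2)$, and the risk is also at most $4n$. ∎

**Proof of Theorem 10.** Initialization and all executions of step 1 take $O(n)$ time. Each leaf reports at most $L+1$ times, at cost $O(L)$ each. A node of length $z$ publishes at most $L+1$ times, at cost $O(z/\Delta)$ each, and there are at most $L$ levels. Reports and publications therefore cost $O(L^2n/\Delta)=O(n)$.

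The prediction is obtained by successive projections along the ladder $\mathbf m=(1,2,4,\dots,n/\Delta,n)$. A node's reported count is at least half its true count, and its published count is at least half its reported count. A node with $c\ge1$ observations thus has a published radius of at most $2w(c)$. The rounds used in each interval still depend only on the queries. Hence the proof of (1) applies, with a different constant.

Here $N_{\mathbf m}(K)\le1+(2L+\Delta)K=O(1+L^2K)$. Take $b=(L^4C/n)^{1/3}$, or let $b\to0$ if $C=0$. ∎

### A.2 The hard instances

Fix an integer $1\le T\le n$ and $P$ disjoint intervals of $[n]$, called *pieces*. Put $u=\lfloor n/T\rfloor$ and $a=(2u)^{-1/2}\le\sqrt{T/n}$. Draw independent uniform signs $s_p$. Let $\theta$ equal $as_p$ on piece $p$ and $0$ outside the pieces. Its total variation is at most
$$2P\sqrt{T/n},\qquad\text{and at most } 2(P-1)\sqrt{T/n}\text{ if the pieces cover }[n].\tag{2}$$

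Choose indices $X_1,\dots,X_T$ in the pieces, independently of the signs, the noise and the seed. *Run $\tau$* queries $X_\tau$ for $u$ consecutive rounds. Any remaining rounds query index $1$. Whenever the bound in (2) is at most $C$, the expected loss on this random instance is a lower bound on $R(\mathcal F,C)$.

Condition on the seed and on $X_1,\dots,X_{\tau-1}$. For a set $W$ of experts, let $M_W$ be their states at the start of run $\tau$. Let $I_p(W)$ be the mutual information, in bits, between $s_p$ and $M_W$. Write $p(x)$ for the piece containing $x$.

**Lemma 11.**

(i) $I_p(W)$ lies in $[0,1]$ and is nondecreasing in $W$. It does not change if experts that have never woken are removed from $W$.

(ii) $\sum_pI_p(W)\le S|W|$.

(iii) Given $X_\tau=x$, the expected loss in run $\tau$ is at least $\frac14-I_{p(x)}(A(x))$.

*Proof.* For (i), an expert that has never woken has a constant state under the conditioning. For (ii), independence of the signs gives $\sum_pI(s_p;M_W)\le I((s_p)_p;M_W)\le S|W|$.

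For (iii), write $s=s_{p(x)}$ and $I=I_{p(x)}(A(x))$. Every prediction in the run is a function of $V=(M_{A(x)},\mathbf y)$, where $\mathbf y$ lists the observations of the run. Given $s$ and $M_{A(x)}$, the vector $\mathbf y$ has law $N(as,1)^{\otimes u}$. Its divergence from $N(0,1)^{\otimes u}$ is $ua^2/2=1/4$ nats. By the chain rule, $V$ carries at most $I+1/4$ nats about $s$.

Pinsker's inequality now gives $\mathbb E(\mathbb E[s\mid V])^2\le2I+1/2$. The expected loss in the run is therefore at least $ua^2(1/2-2I)=1/4-I$. ∎

We record two consequences, valid for every forecaster:
$$R(\mathcal F,C)\ge\tfrac14\quad(C\ge0),\qquad R(\mathcal F,C)=\Omega(n^{1/3}C^{2/3})\quad(1\le C\le n).\tag{3}$$
For the first, take $T=1$ and the single piece $[n]$. For the second, which is the classical bound, take $T=\lfloor(nC^2/4)^{1/3}\rfloor$ singleton pieces and visit each in one run. In both cases the information term vanishes.

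### A.3 Proof of Theorem 6

Let $\mathcal F$ be public. By adding experts that are ignored, we may assume $|A(x)|=k$ for all $x$.

A set of indices is a *daisy with kernel $H$* if the sets $A(x)\setminus H$ of its members are pairwise disjoint. A nonempty set $H$ of experts is *overloaded* if it contains $A(x)$ for at least $8S|H|$ indices $x$.

Put $\varphi(h)=\infty$ if there is an overloaded set of size at most $h$. Otherwise, let $\varphi(h)$ be the largest size of a daisy whose kernel has size at most $h$. The function $\varphi$ is nondecreasing, and $1\le\varphi(0)\le n$.

**Lemma 12.** For all integers $h\ge0$ and all $C\ge0$,
$$R(\mathcal F,C)\ge2^{-16}\min\big\{\varphi(h),\ n,\ nC^2/(Sh)^2\big\},$$
where the last term is omitted if $h=0$.

*Proof.* If $R(\mathcal F,C)\ge T/8$ for every integer $T\in[1,z]$, then $R(\mathcal F,C)\ge z/16$. For $z<1$ this follows from (3). We use this observation in both cases below.

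Suppose $H$ is overloaded and $|H|\le h$. Take $P=8S|H|$ indices whose wake sets lie in $H$ as singleton pieces. Draw the $X_\tau$ independently and uniformly from them. By Lemma 11, each run costs at least $1/4-S|H|/P=1/8$. By (2), any $T\le\min\{n,nC^2/(16Sh)^2\}$ is allowed.

Otherwise, take a daisy of size $d=\varphi(h)$ with kernel $H$, where $|H|\le h$. Cut $[n]$ into $P=\min\{d,32Sh+1\}$ pieces, each containing at most $\lceil d/P\rceil\le2d/P$ members. Draw the $X_\tau$ independently and uniformly from the daisy, with $T\le d/16$.

The index $X_\tau$ has appeared earlier with probability at most $1/16$. If it is new, the experts in $A(X_\tau)\setminus H$ have never woken, so its information term is at most $I_{p(X_\tau)}(H)$. If $P=32Sh+1$, the latter has mean at most $2Sh/P\le1/16$. If $P=d$, the sign of a new index has not affected any observation, so its information term is zero. In either case each run costs at least $1/8$. By (2), any $T\le\min\{d/16,nC^2/(64Sh)^2\}$ is allowed. ∎

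**Lemma 13.** If $\varphi(k)<\infty$, there is a nontrivial $k$-ladder $\mathbf m$ with $N_{\mathbf m}(K)\le128k^3S\,\varphi(kK)$ for all integers $K\ge0$.

*Proof.* **Hitting sets.** For $K\in\{0,1,2,4,\dots,n\}$, let $\psi(K)$ be the least power of two that is at least $2k\varphi(kK)$, or $\infty$ if $\varphi(kK)=\infty$. Any $K$ indices form a daisy whose kernel is the union of their wake sets. Hence $\varphi(kK)\ge K$.

Suppose $|H|\le kK$ and $\psi(K)<\infty$. Let $H^+$ be the union of $H$ with the wake sets of an inclusion-maximal daisy with kernel $H$. Then $|H^+|\le kK+k\varphi(kK)\le\psi(K)$. By maximality,
$$\text{every }A(x)\text{ is contained in }H\text{ or meets }H^+\setminus H.\tag{4}$$

**Numbers of slots.** Put $n_1=\psi(0)$ and $K_0=1$. For $1\le j<k$, let $K_j$ be the largest minimizer of $\psi(K)/K$ among powers of two $K\le\min\{n_j,n\}$. Set
$$\rho_j=\psi(K_j)/K_j,\qquad n_{j+1}=\rho_jn_j.$$
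Since $\psi(1)<\infty$, all these numbers are finite powers of two, and $\rho_j\ge1$. The range of the minimization grows with $j$, so $K_0\le K_1\le\dots\le K_{k-1}$.

**Assignment to slots.** At stage $j$ we assign each index $x$ to a slot in $[n_j]$ and mark $j$ distinct experts of $A(x)$ for it. A *$K$-range* is a set of slots of the form $\{lK+1,\dots,(l+1)K\}$. We maintain the following property.

> For every power of two $K$ with $K_{j-1}\le K\le n_j$, the indices in any $K$-range have at most $jK$ distinct marked experts in total.

For $j=1$, apply (4) with $H=\emptyset$. Give each expert of $H^+$ its own slot. For each index, mark one of its experts in $H^+$ and send the index to that expert's slot.

To pass from $j<k$ to $j+1$, consider the $K_j$-ranges in order. Let $H$ be the set of experts marked for the indices in one such range. Then $|H|\le jK_j$. Construct $H^+$ with $K=K_j$.

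Every index $x$ in the range has an expert in $A(x)\cap H^+$ that is not yet marked for $x$. If $A(x)\subseteq H$, this holds because $j<k$. Otherwise it follows from (4). Give the range the next $\psi(K_j)=\rho_jK_j$ new slots, and give each expert of $H^+$ its own slot among them. Mark one such expert for $x$ and send $x$ to its slot.

Now let $K_j\le K\le n_{j+1}$. The indices in a new $K$-range come from a single old range of size $\max\{K_j,K/\rho_j\}\le K$. They have at most $jK$ previously marked experts and at most $K$ newly marked ones. The property is preserved.

**The ladder.** At stage $k$, all experts of every wake set are marked. With $K=K_{k-1}$, some $K$-range holds at least $nK/n_k$ indices, and the union of their wake sets has size at most $kK$. This union is not overloaded, because $\varphi(kK)<\infty$. Hence $n_k>n/(8Sk)$.

Let $G<16Sk$ be the least power of two that is at least $8Sk$, and put $m_j=\min\{n,Gn_j\}$. Then $m_k=n$, $m_{j+1}/m_j\le\rho_j$ and $m_1\le4kG\varphi(0)$. This settles the case $K=0$. For $K\ge1$, let $K'$ be the largest power of two not exceeding $\min\{n_j,n,K\}$. By the choice of $\rho_j$,
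$$\frac{m_{j+1}}{m_j}\min\{m_j,K\}\le2G\rho_jK'\le2G\psi(K')\le8kG\varphi(kK).$$
Adding the $k$ terms of $N_{\mathbf m}(K)$ proves the lemma. ∎

**Proof of Theorem 6.** Choose the trivial ladder if $\varphi(k)=\infty$, and the ladder of Lemma 13 otherwise. This choice does not depend on $C$. Fix $C$ and put $z=2^{16}R(\mathcal F,C)$, so that $z\ge1$ by (3).

In the first case, Lemma 12 with $h=k$ gives $\Psi_{(1)}(C)\le2(Sk)^2z$.

In the second case, if $z\ge n$, then $\Psi_{\mathbf m}(C)\le\sum_jm_j\le kz$. If $z<n$, define $b$ by $nb^2=2(Sk)^2z$ and let $K=\lfloor C/b\rfloor$. Either $K=0$ or $nC^2/(SkK)^2\ge2z$. Lemma 12 with $h=kK$ therefore forces $\varphi(kK)\le z$. By Lemma 13,
$$\Psi_{\mathbf m}(C)\le(2k^2S^2+128k^3S)\,z.\qquad∎$$

### A.4 Proof of the main result: Theorem 4

For $\kappa\ge1$ and $1\le C\le n$, write $r=r_\kappa(C)$, $\rho=(n/C)^{2/(3\kappa-1)}$ and $K_*=r/\rho$. Direct calculation gives
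$$K_*\rho^\kappa=n,\qquad K_*^2r=nC^2,\qquad r=n^{1/3}C^{2/3}\rho^{2/3},\qquad 1\le K_*\le r\le n.\tag{5}$$

**Proof of (a).** Take $\kappa=k$, and let $m_j$ be the least power of two that is at least $r\rho^{j-1}$. Then $m_k=n$ and $m_{j+1}/m_j\le2\rho$. The choice $b=C/K_*$ gives $\Psi_{\mathbf m}(C)\le(2k+1)r$. Apply Proposition 3. ∎

**Proof of (b).** Take $\kappa=k$. By Theorem 6, it suffices to show that $\Psi_{\mathbf m}(C)\ge r/4$ for every $k$-ladder. For the trivial ladder this holds because $C\ge1$.

For a nontrivial ladder, suppose that $nb^2+N_{\mathbf m}(\lfloor C/b\rfloor)<r/4$. Then $C/b>2K_*$, so $\lfloor C/b\rfloor\ge K_*$. Each term of $N_{\mathbf m}$ is less than $r$. Thus $m_1<r$ and $m_{j+1}<\max\{r,\rho m_j\}$. It follows that $m_k<r\rho^{k-1}=n$, a contradiction. ∎

For (c) we need two lemmas about a fixed family of wake sets. Let $q\ge1$. A nonempty set $Y$ of indices has *core* $Q$ if $Q\subseteq A(x)$ for all $x\in Y$. It is *$q$-spread outside $Q$* if, for every set $U$ of experts disjoint from $Q$, at most a fraction $q^{-|U|}$ of its members satisfy $U\subseteq A(x)$.

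**Lemma 14.** A set $Y'$ with core $Q'$ can be partitioned into classes $Y$ with cores $Q(Y)\supseteq Q'$, each $q$-spread outside its core, such that the class $Y$ of a uniform element of $Y'$ satisfies
$$\mathbb E\log\frac{|Y'|}{|Y|}\le2+\mathbb E|Q(Y)\setminus Q'|\cdot\log q.$$

*Proof.* Let $E$ be the set of indices not yet assigned. Choose an inclusion-maximal set $U$, disjoint from $Q'$, for which $Y=\{x\in E:U\subseteq A(x)\}$ has size at least $q^{-|U|}|E|$. The empty set qualifies, so $U$ exists. By maximality, $Y$ is $q$-spread outside $Q'\cup U$. Make $Y$ a class with this core, remove it from $E$, and repeat.

For each class, $\log(|Y'|/|Y|)\le\log(|Y'|/|E|)+|U|\log q$. List the $d=|Y'|$ indices in order of removal. The $i$-th from the end was removed when $|E|\ge i$. So the first term has mean at most $d^{-1}\log(d^d/d!)\le\log e<2$. ∎

**Lemma 15.** Let $Y$ be $q'$-spread outside $Q$, and let $0<\eta\le1$ satisfy $\pi:=k/(\eta^2q')\le1$. Given a set $H$ of experts, let $W$ contain each member of $H$ independently with probability $\pi$. For every nondecreasing set function $f$ with values in $[0,1]$, and $x$ uniform in $Y$,
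$$\mathbb Ef(A(x)\cap H)\le\mathbb Ef(Q\cup W)+\eta.$$

*Proof.* Put $B(x)=(A(x)\cap H)\setminus Q$, and take $x$ independent of $W$. The law of $W\cup B(x)$ has density $\mathbb E_x[\pi^{-|B(x)|}\mathbf 1\{B(x)\subseteq\cdot\}]$ with respect to the law of $W$. If $x'$ is an independent copy of $x$, the second moment of this density is
$$\mathbb E\,\pi^{-|B(x)\cap B(x')|}\le\mathbb E_x\sum_{U\subseteq B(x)}(\pi q')^{-|U|}\le(1+\eta^2/k)^k\le1+2\eta^2.$$
The two laws are therefore within total variation distance $\eta$. Finally, $A(x)\cap H\subseteq Q\cup W\cup B(x)$ and $f$ is nondecreasing. ∎

**Proof of (c).** Use (5) with $\kappa=(1+\varepsilon)k$, and set
$$\eta=\frac1{48L},\qquad g=\log\frac{32kS}{\eta},\qquad\lambda=\lceil(1+1/\varepsilon)g\rceil,\qquad D=2^\lambda .$$
Then $32kS/\eta\le D\le(kSL)^{O(1/\varepsilon)}$. It suffices to prove that $R(\mathcal F,C)=\Omega(r/(LD^6))$. If $\rho<D^6$, this follows from (3) and (5). Assume from now on that $\rho\ge D^6$.

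Let $K$ be the largest power of two not exceeding $K_*$, and put
$$q=\rho/D,\qquad T=\lfloor r/D^6\rfloor,\qquad J=\lfloor\log(n/K)/\lambda\rfloor .$$
Since $r\ge\rho$ and $n/K\ge\rho^\kappa$, we have $T\ge1$, $J\ge1$ and $\lambda\le L$. Moreover $J\lambda\ge\kappa\log\rho-\lambda\ge\kappa\log q$, and $\lambda-g\ge\lambda/(1+\varepsilon)$. Therefore
$$k\log q\le J(\lambda-g).\tag{6}$$

**Step 1: the instance.** For $0\le\ell\le J$, say that the blocks of level $KD^\ell$ have *depth* $\ell$. Draw $\ell$ uniformly from $\{0,\dots,J-1\}$. Inside each of the $K$ blocks of depth $0$, select a uniformly random block of depth $\ell$. The pieces are the $KD$ blocks of depth $\ell+1$ inside the selected blocks.

Draw the $X_\tau$ independently from the uniform distribution $\mu$ on the union of the pieces. By (2) and (5), the total variation is at most $2KD\sqrt{T/n}\le2C/D^2\le C$.

This instance does not depend on the seed. We may therefore fix the seed, and with it the wake sets.

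**Step 2: a random scale is often good.** We build nested partitions of $[n]$, which do not depend on the instance. Start with the blocks of depth $0$, with empty cores, and write $Y_0'(x)$ for the one containing $x$. For $j=0,\dots,J-1$, do the following.

- Apply Lemma 14 to each set $Y_j'(x)$, obtaining classes $Y_j(x)$.
- Let $Y_{j+1}'(x)$ be the intersection of $Y_j(x)$ with the block of depth $j+1$ containing $x$. It inherits the core of $Y_j(x)$.

Put $Z_j(x)=\log(|Y_j(x)|/|Y_{j+1}'(x)|)\ge0$. Telescoping gives
$$\sum_{j<J}\Big(\log\frac{|Y_j'(x)|}{|Y_j(x)|}+Z_j(x)\Big)=\log\frac{|Y_0'(x)|}{|Y_J'(x)|}\ge J\lambda .$$
The successive cores of $x$ increase and lie in $A(x)$, so they gain at most $k$ experts in total. For $x$ uniform in $[n]$, Lemma 14 thus bounds the expected sum of the first terms by $2J+k\log q$. By (6), for independent uniform $\ell$ and $x$,
$$\mathbb EZ_\ell(x)\ge g-2 .$$

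Call $(\ell,x)$ *good* if $g-4\le Z_\ell(x)\le2\lambda$. Equivalently,
$$\frac1{D^2}\le\frac{|Y'_{\ell+1}(x)|}{|Y_\ell(x)|}\le\frac{\eta}{2kS}.\tag{7}$$
A class splits into at most $D$ parts, and $z\log(1/z)$ is increasing on $(0,D^{-2}]$. The event $Z_\ell(x)>2\lambda$ therefore contributes at most $D\cdot D^{-2}\cdot2\lambda\le1$ to the expectation. It follows that $g-2\le(g-4)+2\lambda\,\mathbb P(\text{good})+1$.

Given $\ell$, and averaging over the selected blocks, $X_\tau$ is uniform in $[n]$. Hence
$$\mathbb P\big((\ell,X_\tau)\text{ is good}\big)\ge\frac1{2\lambda}\ge\frac1{2L}.\tag{8}$$

**Step 3: good queries receive little information.** Fix $\ell$, the selected blocks and a run $\tau$. We claim that
$$\mathbb E\big[\mathbf 1\{\text{good}\}\,I_{p(X_\tau)}(A(X_\tau))\big]\le3\eta.\tag{9}$$

Let $H$ be the set of experts that a query drawn from $\mu$ wakes with probability at least $\eta/(kT)$. These probabilities sum to at most $k$, so $|H|\le k^2T/\eta$. For any $x$, the probability that some expert in $A(x)\setminus H$ woke in an earlier run is at most $\eta$. By Lemma 11(i), replacing $A(X_\tau)$ by $A(X_\tau)\cap H$ in (9) changes the expectation by at most $\eta$. Make this replacement, and then fix $X_1,\dots,X_{\tau-1}$.

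Goodness is constant on each part $Y\cap p$, where $Y$ is a class of the form $Y_\ell(x)$ and $p$ is a piece. By the left inequality in (7), a good part is $(q/D^2)$-spread outside $Q(Y)$. Let $W$ sample $H$ at rate $\pi=kD^2/(\eta^2q)$. Using $\rho\ge D^6$ and $D\ge32k/\eta$, we have
$$\pi=\frac{kD^3}{\eta^2\rho}\le1,\qquad\mathbb E|W|\le\frac{k^3D^3T}{\eta^3\rho}\le\frac{k^3K_*}{\eta^3D^3}\le K.$$

For each $v\in[K]$, let $Y^{(v)}$ be the class of a uniform index in the $v$-th selected block, drawn independently of $W$. Apply Lemma 15 with $f=I_p$ to each good part. At a further cost of $\eta$, the expectation is bounded by
$$\frac1K\,\mathbb E\sum_{v=1}^K\ \sum_{p:\ Y^{(v)}\cap p\text{ good}}\frac{|Y^{(v)}\cap p|}{|Y^{(v)}|}\ I_p\big(Q(Y^{(v)})\cup W\big).$$
Put $W^*=W\cup\bigcup_vQ(Y^{(v)})$, so that $\mathbb E|W^*|\le2kK$. Each piece lies in just one selected block, so it occurs at most once in the double sum. By the right inequality in (7) and Lemma 11(i) and (ii), the last display is at most
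$$\frac{\eta}{2kSK}\,\mathbb E\sum_pI_p(W^*)\le\frac{\eta}{2kSK}\cdot S\cdot2kK=\eta .$$
This proves (9).

**Step 4: summing the losses.** Losses are nonnegative, so we may discard the queries that are not good. By Lemma 11(iii), (8) and (9), every run has expected loss at least
$$\frac1{8L}-3\eta=\frac1{16L}.$$
This holds for every seed. Hence $R(\mathcal F,C)\ge T/(16L)\ge r/(32LD^6)$. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 7.** Put $\beta=n^{2/(3k-1)}$, so that $\beta\cdot\beta^{3(k-1)/2}=n$.

For the upper bound, let $m_j$ be the least power of two that is at least $\beta^{1+3(j-1)/2}$. Then $N_{\mathbf m}(K)\le2\beta+2k\beta^{3/2}K$. Taking $b=(\beta^{3/2}C/n)^{1/3}$, or $b\to0$ if $C=0$, gives $\Psi_{\mathbf m}(C)=O(k\beta)(1+n^{1/3}C^{2/3})$ for all $C\ge0$. Apply Proposition 3.

For the lower bound, fix a $k$-ladder and let $\gamma=\sup_{0\le C\le n}\Psi_{\mathbf m}(C)/(1+n^{1/3}C^{2/3})$. By Theorem 6, it suffices to show that $\gamma\ge\beta/2$. For the trivial ladder, $C=1$ gives $\gamma\ge n^{2/3}/2\ge\beta/2$.

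For a nontrivial ladder, $C=0$ gives $m_1\le\gamma$. Let $z=\max_jm_{j+1}/m_j$ and take $C=\sqrt{z/n}$. If $b>C$, then $nb^2>z$. If $b\le C$, then $N_{\mathbf m}(\lfloor C/b\rfloor)\ge z$. Thus $\Psi_{\mathbf m}(C)\ge z$, which implies $z^{2/3}\le2\gamma$. Consequently
$$n\le m_1z^{k-1}\le(2\gamma)^{(3k-1)/2}.\qquad∎$$

**Proof of Corollary 5.** For the lower bound we may assume $k\le L$. Theorem 4(c) with $\varepsilon=1$ and $C=1$ gives $n^{4/(18k-3)}\le L^{O(1)}$, and hence $k=\Omega(L/\log L)$. For the converse, use the ladder constructed in the proof of Corollary 7 with $k=\lceil L/\log L\rceil$, for which $n^{2/(3k-1)}\le n^{1/k}\le L$. ∎
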